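# When to Communicate in Decentralized Local SGD: Decreasing Intervals Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ workers runs $T$ steps of Decentralized Local SGD, with step size $2/(\mu(t+\beta))$, on a smooth and $\mu$-strongly convex function with condition number $\kappa$. The workers may gossip $R$ times with a matrix $W$. Qin, Etesami and Uribe recommend linearly increasing intervals between the rounds. We ask which placement of the rounds minimizes the worst-case error. For the final optimality gap, the answer is their schedule run backwards. On every network its gap is at most of order
$$\frac{\sigma^2}{\mu nT}\,\ln\det\!\Big(I+\kappa\big(I+R(I-W^2)\big)^{-1}\Big).$$
We prove a lower bound for all schedules that matches this up to a constant on vertex-transitive graphs, paths and expanders. To match synchronous SGD, fixed or increasing intervals need of order $\ln\kappa$ times more rounds on large expanders, and $\ln^2\kappa$ times more on long paths. For the final gradient norm the separation is polynomial. On an expander, geometrically decreasing intervals need $O(n\ln^2 n+\ln\kappa)$ rounds, while fixed or increasing intervals need $\Omega(\kappa n)$.

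## 1 Introduction

Stochastic gradient descent (SGD) performs the update $x^{t+1}=x^t-\eta_tg^t$, where $g^t$ is a noisy gradient of the objective $F$. In synchronous SGD, $n$ workers average their gradients at every step, which divides the noise variance by $n$. Local SGD (Stich, 2019) seeks the same gain while averaging only $R$ times in $T$ steps. Its decentralized version replaces each average by one gossip step over a network.

One must then decide when to spend the $R$ rounds. Building on Spiridonoff et al. (2020), Qin et al. (2020) showed that linearly increasing intervals give
$$\mathbb E F(\bar x^T)-F^*\lesssim\frac{\sigma^2}{\mu T}\Big(\frac\kappa n+\frac{\kappa^2}{(1-\rho^2)R}\Big),\tag{1}$$
up to a term of lower order in $T$. Here $1-\rho$ is the spectral gap. Their bound for equal intervals has an additional factor $\ln T$, which suggests communicating most often at the start.

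That argument compares two upper bounds. We compare the worst-case errors themselves, for the same algorithm, step size and noise model, and find the opposite ranking. The factor $\ln T$ does not occur. A factor $\ln\kappa$ does occur, it comes from the end of the run, and increasing intervals cannot remove it.

The reason is that disagreement between the workers biases their mean gradient and displaces their average. A displacement created $T-t$ steps before the end survives in all directions of curvature up to about $\mu T/(T-t)$. Late disagreement can therefore do damage in steeper directions than early disagreement can.

### 1.1 Related Work

The closest works are Qin et al. (2020) and Spiridonoff et al. (2020, 2021), which prove bounds of the form (1). Qin et al. (2022) also advocate increasing intervals for heterogeneous strongly convex problems. For a time-averaged iterate and exact averaging, Woodworth et al. (2020) obtain the bracket $1/n+\kappa\ln(9+T/\kappa)/R$. That paper and Glasgow et al. (2022) prove lower bounds for equal intervals from the drift of SGD on piecewise quadratics. Our hard instance uses this drift at many scales at once.

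Late communication has been proposed before, by Wang and Joshi (2019), Li et al. (2019) and Zhu et al. (2026), on the basis of experiments and upper bounds. Ren et al. (2026) allocate consensus rounds in decentralized gradient descent by optimizing an upper bound. We know of no earlier result that identifies an optimal placement for Decentralized Local SGD through a lower bound over all schedules.

Logarithmic losses for the last iterate of single-worker SGD are well known (Shamir and Zhang, 2013; Harvey et al., 2019; Liu and Zhou, 2024). Our windows, which halve towards the horizon, follow Jain et al. (2019), who use them to design step sizes. The function $1/\phi$ below is a close relative of the effective number of neighbors of Vogels et al. (2022). Takezawa et al. (2026) also bound gossiped noise by a sum over all eigenvalues.

### 1.2 Contributions and Organization

We bound the worst-case error from above and below by the amount of communication in each of $O(\ln\kappa)$ time windows (Theorems 1 and 2). From these bounds we obtain the error of fixed and increasing intervals (Corollary 1), an order-optimal schedule for the optimality gap (Theorem 3), and a polynomial saving for the gradient norm (Theorem 4). In particular, on every network, decreasing intervals replace the bracket in (1) by
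$$\frac{\ln\kappa}{n}+\frac{\kappa}{nR}\sum_{k=2}^n\frac1{1-\lambda_k^2},$$
where $\lambda_1=1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $W$.

Section 2 sets up the problem, Section 3 contains the main results, Section 4 evaluates them on two families of graphs, and Section 5 concludes. The lemmas are proved in Section 6.

**Notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ we use the norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and its inner product. We write $\bar x=\frac1n\sum_ix_i$, $\bar X=\bar x\mathbf 1^\top$ and $X^*=x^*\mathbf 1^\top$, where $x^*$ minimizes $F$. The gradient $\nabla F(X)$ is taken column by column, and $y_+=\max\{y,0\}$.

## 2 Problem Formulation

The matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\rho=\max_{k\ge2}|\lambda_k|<1$. Put $\gamma_k=1-\lambda_k^2\in[0,1]$. We keep the two assumptions of Qin et al. (2020).

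**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.

**Assumption 2.** A query at $x$ returns $\nabla F(x)+\epsilon$, where the law of $\epsilon$ may depend on $x$. Given the past, the noises of the workers are independent, have mean zero, and satisfy $\mathbb E\|\epsilon\|^2\le c\|\nabla F(x)\|^2+\sigma^2$.

A *schedule* is a set $\mathcal I\subseteq\{1,\dots,T\}$ fixed in advance. Let $E^t$ be the matrix of noises at step $t$. Decentralized Local SGD starts from $X^0=x^0\mathbf 1^\top$ and iterates
$$X^{t+1}=\big(X^t-\eta_t\nabla F(X^t)-\eta_tE^t\big)W_t,\qquad\eta_t=\frac2{\mu(t+\beta)},\tag{2}$$
where $W_t=W$ if $t+1\in\mathcal I$ and $W_t=I$ otherwise. With $N(s,t)=|\mathcal I\cap(s,t]|$ we have $W_s\cdots W_{t-1}=W^{N(s,t)}$.

Fix $\sigma,D>0$ and $c\ge0$. We study
$$\operatorname{Gap}(\mathcal I)=\sup\ \mathbb E\big[F(\bar x^T)-F^*\big],\qquad\operatorname{Grad}(\mathcal I)=\sup\ \mathbb E\|\nabla F(\bar x^T)\|^2 .$$
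The suprema run over all dimensions, functions and oracles satisfying the assumptions, and all $x^0$ with $\|x^0-x^*\|\le D$. Throughout, $\beta$ is an integer and
$$\kappa\ge8,\qquad\beta\ge8\kappa+c\kappa^2,\qquad T\ge\max\Big\{\beta,\ \frac{\mu D\sqrt{n\beta^3}}{\sigma},\ R^2,\ 64\kappa R\Big\},\tag{3}$$
where $R\ge1$ is the budget, so that $|\mathcal I|\le R$. For such $\kappa$ and $T$, the condition on $\beta$ is weaker than that of Qin et al. (2020). As in that paper, $T$ is large and $R$ need not grow with it.

The network enters through $M(r)=(I+r(I-W^2))^{-1}$ for $r\ge0$, and through
$$\phi(r)=\frac1n\operatorname{tr}M(r)=\frac1n\sum_k\frac1{1+r\gamma_k},\qquad\psi(r)=\Big(\frac1n\sum_i\sqrt{M(r)_{ii}}\Big)^2,\qquad B=\sup_{r\ge0}\frac{\phi(r)}{\psi(r)} .$$
Both functions are nonincreasing, and $\psi\le\phi$. Also $\phi(r/A)\le A\phi(r)$ for $A\ge1$, and $\psi(r+1)\ge\psi(r)/2$. By the spectral decomposition, every $M(r)_{ii}$, and hence both $\phi(r)$ and $\psi(r)$, lies in
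$$\Big[\ \frac1n+\frac{1-1/n}{1+r},\ \ \frac1n+\frac{1-1/n}{1+r(1-\rho^2)}\ \Big].\tag{4}$$
The number $B$ measures how unequal the nodes are. It equals $1$ on vertex-transitive weighted graphs, is at most $2$ on paths (Section 4), and is always at most $1/(1-\rho^2)$ by (4).

## 3 Main Results: Worst-Case Error and Optimal Schedules

We divide the run into windows, counted backwards from the horizon. Let $K=\lfloor T/(8\kappa)\rfloor$, and let $J$ be the largest integer with $2^{J+2}K\le T$. Define
$$t_0=T,\qquad t_j=T-2^jK\quad(1\le j\le J+1),\qquad t_{J+2}=0,\qquad\mathcal T_j=(t_{j+1},t_j].$$
Then $t_{J+1}\ge T/2$ and $|\mathcal T_j|\ge2K$. For $T/2\le t\le T$ we have $1/(\mu T)\le\eta_t\le4/(\mu T)$. For such $t$, and for $0\le j\le J+1$,
$$\frac{T}{16\kappa}\le K\le\frac T{8\kappa},\qquad\kappa<2^J\le4\kappa,\qquad\frac1{16}\le KL\eta_t\le\frac12,\qquad2^jK\le|\mathcal T_j|\le T-t_{j+1}\le2^{j+2}K.\tag{5}$$

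We say that a schedule *has rate $r$ on $(a,b]$* if $N(s,t)\ge r(t-s)/K-1$ for all integers $a\le s\le t\le b$. Roughly, it makes at least $r$ rounds per $K$ steps there. Every schedule has rate $0$.

**Theorem 1.** *If $\mathcal I$ has rate $r_j$ on $\mathcal T_j$ for $0\le j\le J+1$, then*
$$\operatorname{Gap}(\mathcal I)\lesssim\frac{\sigma^2}{\mu T}\sum_{j=0}^{J+1}\phi(r_j).$$
*If, in addition, each of $\mathcal T_0,\dots,\mathcal T_J$ contains at least $3/(1-\rho^2)$ rounds, then*
$$\operatorname{Grad}(\mathcal I)\lesssim\frac{\kappa\sigma^2}{T}\sum_{j=0}^{J+1}2^{-j}\phi(r_j).$$

**Theorem 2.** *For any schedule, let $\hat r_j=K|\mathcal I\cap\mathcal T_j|/|\mathcal T_j|$. Then*
$$\operatorname{Gap}(\mathcal I)\gtrsim\frac{\sigma^2}{\mu T}\sum_{j=0}^{J}\psi(\hat r_j),\qquad\operatorname{Grad}(\mathcal I)\gtrsim\frac{\kappa\sigma^2}{T}\sum_{j=0}^{J}2^{-j}\psi(\hat r_j).$$
*Both bounds hold on a single instance of dimension $O(\ln\kappa)$ that depends on neither $W$ nor $\mathcal I$.*

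So for the gap, the last $T/\kappa$ steps matter as much as the whole first half of the run. For the gradient norm they matter about $\kappa$ times more.

Synchronous SGD is a single worker with noise parameters $\sigma^2/n$ and $c/n$. The two theorems, applied with $\phi=\psi=1$, show that its worst-case errors are
$$\operatorname{Gap}_{\rm sync}\asymp\frac{\sigma^2\ln\kappa}{\mu nT},\qquad\operatorname{Grad}_{\rm sync}\asymp\frac{\kappa\sigma^2}{nT}.\tag{6}$$

The proofs rest on three lemmas. A *noiseless run* is a solution of (2) with $E^t=0$, started from any matrix at any time. Let $\Phi(X)=\frac1n\sum_iF(x_i)-F^*$. This function is convex and $L$-smooth, with gradient $\nabla F(X)$. By Jensen's inequality, $\Phi(XW)\le\Phi(X)$ and $F(\bar x)-F^*\le\Phi(X)$.

**Lemma 1.** *Let $V^t$ and $\tilde V^t$ be noiseless runs on $[a,b]$, where $a<b$, and let $S=\sum_{t=a}^{b-1}\eta_t$.*

*(i) $\|V^b-\tilde V^b\|\le\big(\frac{a+\beta}{b+\beta}\big)^2\|V^a-\tilde V^a\|$, and $\|V^b-\bar V^b\|\le\rho^{N(a,b)}\|V^a-\bar V^a\|$.*

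*(ii) $\Phi(V^b)\le\Phi(Z)+\|V^a-Z\|^2/(2S)$ for every $Z\in\mathbb R^{d\times n}$.*

*(iii) If $V^a=v^a\mathbf 1^\top$, then $V^b=v^b\mathbf 1^\top$, and $\|\nabla F(v^b)\|^2\le\|\nabla F(z)\|^2+\|v^a-z\|^2/S^2$ for every $z\in\mathbb R^d$.*

For $j\le J$, let $V_j$ be the value at time $t_j$ of the noiseless run started from $X^{t_{j+1}}$ at time $t_{j+1}$. Put $V_{J+1}=X^*$ and $e_j^2=\mathbb E\|X^{t_j}-V_j\|^2$.

**Lemma 2.** *If $0\le j\le J+1$ and $\mathcal I$ has rate $r_j$ on $\mathcal T_j$, then*
$$e_j^2\lesssim\frac{2^j\sigma^2}{L\mu T}\,\phi(r_j).$$

**Lemma 3.** *There is an admissible instance of dimension $2J+3$, independent of $W$ and $\mathcal I$, with coordinates $z_0,\dots,z_J$ such that, for all $x$,*
$$F(x)-F^*\ge\frac L6\sum_{j=0}^J2^{-j}z_j^2,\qquad\|\nabla F(x)\|^2\ge\frac{L^2}9\sum_{j=0}^J4^{-j}z_j^2 .$$
*The corresponding coordinates of $\bar x^T$ satisfy*
$$\big(\mathbb E\bar z_j^T\big)^2\gtrsim\frac{2^j\sigma^2}{L\mu T}\,\psi(\hat r_j).$$

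Theorem 2 follows from Lemma 3 and Jensen's inequality.

**Proof of Theorem 1.** For $j\le J$ let $S_j=\sum_{t=t_{j+1}}^{t_j-1}\eta_t$. By (5), $S_j\ge2^j/(16L)$. Lemma 1(ii) with $Z=V_{j+1}$ gives
$$\mathbb E\Phi(V_j)\le\mathbb E\Phi(V_{j+1})+\frac{e_{j+1}^2}{2S_j},\qquad\Phi(V_{J+1})=0 .$$
Smoothness and $\|\nabla F(V)\|^2\le2L\Phi(V)$ give $\Phi(X^T)\le2\Phi(V_0)+L\|X^T-V_0\|^2$. Hence $\mathbb E\Phi(X^T)\lesssim L\sum_j2^{-j}e_j^2$, and Lemma 2 proves the first claim.

For the second claim, let $\delta_j^2=\mathbb E\|X^{t_j}-\bar X^{t_j}\|^2$, so that $\delta_{J+1}\le e_{J+1}$. For $j\le J$, the hypothesis gives $\rho^{2N(t_{j+1},t_j)}\le\exp(-3)<1/16$. Lemma 1(i) then gives $\delta_j^2\le2e_j^2+\delta_{j+1}^2/8$. Multiplying by $4^{-j}$ and summing,
$$\sum_{j=0}^{J+1}4^{-j}\delta_j^2\le4\sum_{j=0}^{J+1}4^{-j}e_j^2 .$$

For $j\le J$, let $v_j\mathbf 1^\top$ be the value at time $t_j$ of the noiseless run started from $\bar X^{t_{j+1}}$. Put $v_{J+1}=x^*$ and $\zeta_j^2=\mathbb E\|X^{t_j}-v_j\mathbf 1^\top\|^2$. Then $\zeta_{J+1}=e_{J+1}$, and $\zeta_j^2\le2e_j^2+2\delta_{j+1}^2$ for $j\le J$ by Lemma 1(i). Since $\mathbb E\|\bar x^{t_j}-v_j\|^2\le\zeta_j^2$, Lemma 1(iii) with $z=v_{j+1}$ yields
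$$\mathbb E\|\nabla F(v_j)\|^2\le\mathbb E\|\nabla F(v_{j+1})\|^2+\zeta_{j+1}^2/S_j^2 .$$
Therefore
$$\mathbb E\|\nabla F(\bar x^T)\|^2\le2\,\mathbb E\|\nabla F(v_0)\|^2+2L^2\zeta_0^2\lesssim L^2\sum_j4^{-j}\zeta_j^2\lesssim L^2\sum_j4^{-j}e_j^2,$$
and Lemma 2 finishes the proof. ∎

The same proofs give both theorems for the workers' own errors, $\frac1n\sum_i\mathbb EF(x_i^T)-F^*$ and $\frac1n\sum_i\mathbb E\|\nabla F(x_i^T)\|^2$. No final global average is needed.

### 3.1 Fixed-Length and Increasing Intervals

Write $\mathcal I=\{\tau_1<\dots<\tau_p\}$, with $\tau_0=0$ and $H_i=\tau_{i+1}-\tau_i$. Call $\mathcal I$ *nondecreasing* if $H_0\le\dots\le H_{p-2}$. The last interval is exempt because the horizon may cut it short.

**Corollary 1.** *Every nondecreasing schedule with at most $R$ rounds satisfies*
$$\operatorname{Gap}(\mathcal I)\gtrsim\frac{\sigma^2\ln\kappa}{\mu T}\,\psi(R/\kappa),\qquad\operatorname{Grad}(\mathcal I)\gtrsim\frac{\kappa\sigma^2}{T}\,\psi(R/\kappa).$$
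*Conversely, if $T\in\mathcal I$ and all intervals are at most $4T/R$, then*
$$\operatorname{Gap}(\mathcal I)\lesssim\frac{\sigma^2\ln\kappa}{\mu T}\,\phi(R/\kappa).$$

The converse covers both schedules of Qin et al. (2020), so the two have the same worst-case gap up to a factor $O(B)$.

**Proof.** If $\tau_i\ge T/2$ and $i\le p-2$, then $H_i\ge\tau_i/i\ge T/(2R)$. So for $j\le J$, the window $\mathcal T_j$ contains at most $2R|\mathcal T_j|/T+2$ rounds. This gives $\hat r_j\le R/\kappa+1$ and $\psi(\hat r_j)\ge\psi(R/\kappa)/2$. Apply Theorem 2.

For the converse, $N(s,t)\ge R(t-s)/(4T)-1$. The schedule therefore has rate $R/(64\kappa)$ on every window. Apply Theorem 1. ∎

### 3.2 Linearly Decreasing Intervals

Qin et al. (2020) place round $i$ about $Ti^2/R^2$ steps after the start. We place it that many steps before the end:
$$\mathcal I^\downarrow=\big\{\,T-\lfloor Ti^2/R^2\rfloor:\ i=0,\dots,R-1\,\big\}.$$
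This schedule uses no knowledge of $\kappa$ or of the network.

**Theorem 3.** *Let $\Lambda(R)=\ln\det(I+\kappa M(R))=\sum_k\ln\big(1+\frac\kappa{1+R\gamma_k}\big)$. Then*
$$\frac1B\cdot\frac{\sigma^2\Lambda(R)}{\mu nT}\ \lesssim\ \min_{|\mathcal I|\le R}\operatorname{Gap}(\mathcal I)\ \le\ \operatorname{Gap}(\mathcal I^\downarrow)\ \lesssim\ \frac{\sigma^2\Lambda(R)}{\mu nT}.$$

**Proof.** Every schedule has $\hat r_j\le R/2^j$, so $\psi(\hat r_j)\ge\phi(R/2^j)/B$. For $\theta=R\gamma_k$, the inequality $x\ge\ln(1+x)$ gives
$$\sum_{j=0}^J\frac{2^j}{2^j+\theta}\ge\sum_{j=0}^J\ln\frac{2^{j+1}+\theta}{2^j+\theta}=\ln\frac{2^{J+1}+\theta}{1+\theta}\ge\ln\Big(1+\frac\kappa{1+\theta}\Big).$$
Averaging over $k$ and applying Theorem 2 proves the lower bound.

Since $R^2\le T$, the $R$ times defining $\mathcal I^\downarrow$ are distinct. Exactly $\lceil R\sqrt{(T-t)/T}\,\rceil$ of them exceed $t$. For $s<t$ it follows that
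$$N(s,t)\ge\frac{R\,(\sqrt{T-s}-\sqrt{T-t})}{\sqrt T}-1\ge\frac{R(t-s)}{2\sqrt{T(T-s)}}-1 .$$
By (5), the schedule has rate $r_j=R/(16\sqrt{\kappa2^j})$ on $\mathcal T_j$. Using $2^{J+1}\le8\kappa$ and substituting $i=J+1-j$,
$$\sum_{j=0}^{J+1}\frac1{1+r_j\gamma_k}\lesssim\sum_{i=0}^{J+1}\min\Big\{1,\frac\kappa\theta\,2^{-i/2}\Big\}\lesssim\min\Big\{\ln\kappa,\ \ln\Big(1+\frac\kappa\theta\Big)\Big\}\lesssim\ln\Big(1+\frac\kappa{1+\theta}\Big),$$
where $\kappa/0=\infty$. Average over $k$ and apply Theorem 1. ∎

The bound announced in Section 1.2 follows by using $\ln(1+x)\le x$ for the terms with $k\ge2$.

### 3.3 Geometrically Decreasing Intervals

By Corollary 1 and (4), a nondecreasing schedule on any network has
$$\operatorname{Grad}(\mathcal I)\gtrsim\frac{\kappa\sigma^2}T\cdot\frac\kappa{\kappa+R}.$$
For large $n$ it therefore needs $\Omega(\kappa n)$ rounds to match (6). Intervals that halve from one window to the next remove the factor $\kappa$.

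**Theorem 4.** *Let $n\ge2$ and $m=\lceil\log_2\min\{n,\kappa\}\rceil$. There is a universal constant $C$ such that, if*
$$R\ge C\,\frac{nm^2+\ln\kappa}{1-\rho^2},$$
*then some schedule with at most $R$ rounds has $\operatorname{Grad}(\mathcal I)\lesssim\kappa\sigma^2/(nT)$. Conversely, for any budget $R$, every schedule on every network has*
$$\operatorname{Grad}(\mathcal I)\gtrsim\frac{\kappa\sigma^2}T\cdot\frac{m^2}{n+R}.$$

**Proof.** Let $R_j=\lceil3nm/(1-\rho^2)\rceil$ for $j\le m+3$, and $R_j=\lceil3/(1-\rho^2)\rceil$ otherwise. Then $\sum_{j\le J+1}R_j\le R$ for a suitable $C$. In window $j$, communicate at the times
$$t_{j+1}+\big\lceil i|\mathcal T_j|/R_j\big\rceil,\qquad i=1,\dots,R_j .$$
These are distinct because $R_j\le R\le K$. By (5), the schedule has rate $r_j=R_j/2^{j+2}$ on $\mathcal T_j$.

For $j\le m+3$, (4) gives $2^{-j}\phi(r_j)\le2^{-j}/n+4/(3nm)$, and these terms sum to $O(1/n)$. Since $J+1\le\log_2\kappa+3$, a window with $j>m+3$ exists only if $m<\log_2\kappa$. In that case $2^m\ge n$, so these windows contribute at most $\sum_{j>m}2^{-j}\le1/n$. Theorem 1 gives the first claim.

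For the converse, let $R_j$ be the number of rounds in $\mathcal T_j$. By (4), $2^{-j}\psi(\hat r_j)\ge1/(2^j+R_j)$. We have $m\le J$ and $2^{m+1}\le4n$, so the Cauchy–Schwarz inequality gives
$$\sum_{j=0}^m\frac1{2^j+R_j}\ge\frac{(m+1)^2}{4n+R}.$$
Apply Theorem 2. ∎

## 4 Examples

In place of simulations, we evaluate the bounds on two families of networks.

**Expanders.** Suppose that $1-\rho$ is bounded below, and let constants depend on that bound. Then $B\asymp1$ and
$$\phi(r)\asymp\frac1n+\frac1{1+r},\qquad\Lambda(R)\asymp\ln\kappa+n\ln(1+\kappa/R).$$
For $\kappa\le R\le\kappa n/\ln\kappa$, the worst-case gap of every nondecreasing schedule exceeds that of $\mathcal I^\downarrow$ by a factor $\Omega(\ln\kappa)$.

**Paths.** With the weights used by Qin et al. (2020) and $n\ge3$, every edge has weight $1/2$. The eigenvalues are $\cos(\pi k/n)$ for $0\le k<n$. The unit eigenvectors are cosines with entries at most $\sqrt{2/n}$ in absolute value. Hence $M(r)_{ii}\le2\phi(r)$, and $\psi\ge\phi^2/\max_iM_{ii}$ gives $B\le2$.

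The numbers $\gamma_k$ are $\sin^2(\pi k/n)$. Summing over them gives $\phi(r)\asymp1/n+(1+r)^{-1/2}$ and
$$\min\big\{n,\ n\sqrt{\kappa/R}\big\}\lesssim\Lambda(R)\lesssim\ln\kappa+n\sqrt{\kappa/R}.$$

The table lists the number of rounds needed to come within a constant factor of synchronous SGD. It refers to the regime $\kappa\to\infty$ and $n/\ln\kappa\to\infty$, with $T$ as in (3).

| Criterion | Network | Nondecreasing intervals | Best schedule |
|---|---|---|---|
| Gap | expander | $\Theta(\kappa n)$ | $\Theta(\kappa n/\ln\kappa)$ |
| Gap | path | $\Theta(\kappa n^2)$ | $\Theta(\kappa n^2/\ln^2\kappa)$ |
| Grad | expander | $\Omega(\kappa n)$ | $\Theta(n\ln^2\min\{n,\kappa\})$ |
| Grad | path | $\Omega(\kappa n^2)$ | $\Omega(n^2)$ and $O(n^2\ln\kappa)$ |

In the last entry, the lower bound is the term $j=0$ of Theorem 2. The upper bound places $\lceil3/(1-\rho^2)\rceil\asymp n^2$ equally spaced rounds in every window, which gives $2^{-j}\phi(r_j)\lesssim2^{-j/2}/n$.

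## 5 Conclusion

With step size $2/(\mu(t+\beta))$, the worst-case error of Decentralized Local SGD calls for communication that becomes more frequent towards the end. One network-independent schedule minimizes the gap up to a factor $O(B)$. For the gradient norm, late communication replaces a multiplicative $\kappa$ in the number of rounds by an additive $\ln\kappa$, at the cost of a factor at most $\ln^2n$.

These results concern schedules fixed in advance and this particular step size. Step sizes that vanish at the horizon can improve the last iterate of SGD itself (Jain et al., 2019), and we do not claim a separation for them. We also say nothing about the experiments of Qin et al. (2020) with $\beta=1$ and $c=15$, which lie outside both their hypotheses and ours. Two gaps remain in our bounds: the factor $B$ on very irregular networks, and the term $\ln\kappa/(1-\rho^2)$ for the gradient norm.

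## 6 Auxiliary Results and Proofs

By (3), $(1+c)L\eta_t\le1/4$ for all $t$. We use two standard facts (Nesterov, 2004). First, $x\mapsto x-\eta\nabla F(x)$ is $(1-\mu\eta)$-Lipschitz for $0\le\eta\le1/L$. Second,
$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac1{2L}\|\nabla F(x)-\nabla F(y)\|^2,\tag{7}$$
which implies co-coercivity: $L\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\|\nabla F(x)-\nabla F(y)\|^2$.

### 6.1 Noiseless runs

**Proof of Lemma 1.** (i) The first bound follows from $\|XW\|\le\|X\|$ and $1-\mu\eta_t\le\big(\frac{t+\beta}{t+1+\beta}\big)^2$. For the second, note that $\|V-\bar V\|^2=\frac1{2n^2}\sum_{i,i'}\|v_i-v_{i'}\|^2$. A gradient step does not increase this quantity, and a round multiplies it by at most $\rho^2$.

(ii) Let $\hat V^t=V^t-\eta_t\nabla F(V^t)$ and $Z^t=ZW^{N(a,t)}$. The descent inequality $\Phi(\hat V^t)\le\Phi(V^t)-\frac{\eta_t}2\|\nabla F(V^t)\|^2$ and convexity give
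$$2\eta_t\big(\Phi(\hat V^t)-\Phi(Z^t)\big)\le\|V^t-Z^t\|^2-\|\hat V^t-Z^t\|^2\le\|V^t-Z^t\|^2-\|V^{t+1}-Z^{t+1}\|^2 .$$
Sum over $t$, using $\Phi(V^b)\le\Phi(\hat V^t)$ and $\Phi(Z^t)\le\Phi(Z)$.

(iii) This is a discrete form of a known estimate for gradient flows (Ambrosio et al., 2008). We prove it with a potential of the kind used by Taylor and Bach (2019).

The columns of the run stay equal and follow gradient descent. Write $g_t=\nabla F(v^t)$. Co-coercivity gives $\langle g_t-g_{t+1},g_{t+1}\rangle\ge0$, so $\|g_{t+1}\|\le\|g_t\|$. Inequality (7) and $\eta_t\le1/L$ give
$$F(v^t)-F(v^{t+1})\ge\tfrac{\eta_t}2\big(\|g_t\|^2+\|g_{t+1}\|^2\big).$$
Let $A_t=\sum_{s=a}^{t-1}\eta_s$ and
$$\Psi_t=A_t^2\|g_t\|^2+2A_t\big(F(v^t)-F(z)\big)+\|v^t-z\|^2 .$$
Since $F(v^t)-F(z)\le\langle g_t,v^t-z\rangle$, we get
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le A_{t+1}^2\|g_{t+1}\|^2-(A_t^2-\eta_t^2)\|g_t\|^2-\eta_tA_{t+1}\big(\|g_t\|^2+\|g_{t+1}\|^2\big)\\&=A_tA_{t+1}\big(\|g_{t+1}\|^2-\|g_t\|^2\big)\le0 .\end{aligned}$$
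So $\Psi_b\le\|v^a-z\|^2$. By convexity, the last two terms of $\Psi_b$ sum to at least
$$2S\langle\nabla F(z),v^b-z\rangle+\|v^b-z\|^2\ge-S^2\|\nabla F(z)\|^2,$$
which proves the claim. ∎

### 6.2 The noise added in one window

**Lemma 4.** *For every worker $i$ and all $t\ge a$,*
$$\mathbb E\|\epsilon_i^t\|^2\le\sigma_a^2:=3\sigma^2+\frac{\mu^2\beta^4D^2}{(a+\beta)^3}.$$

**Proof.** Let $d_t=\max_i\mathbb E\|x_i^t-x^*\|^2$. By convexity, gossip does not increase this maximum. The inner product $\langle\nabla F(x),x-x^*\rangle$ is at least $\|\nabla F(x)\|^2/L$, and also at least $\mu\|x-x^*\|^2$. Expanding one stochastic step therefore gives
$$d_{t+1}\le\big(1-\tfrac74\mu\eta_t\big)d_t+\eta_t^2\sigma^2\le\Big(1-\frac3{t+\beta}\Big)d_t+\frac{4\sigma^2}{\mu^2(t+\beta)^2}.$$
By induction,
$$d_t\le\frac{\beta^3D^2}{(t+\beta)^3}+\frac{2\sigma^2}{\mu^2(t+\beta)}.$$
Finally, $\mathbb E\|\epsilon_i^t\|^2\le\sigma^2+cL^2d_t$, and $cL^2\le\mu^2\beta$ by (3). ∎

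**Lemma 5.** *Suppose that $\mathcal I$ has rate $r$ on $(a,b]$. Let $V^t$ be the noiseless run with $V^a=X^a$, and put $q=r/(KL\eta_a)$. Then*
$$\mathbb E\|X^b-V^b\|^2\lesssim\eta_a^2\sigma_a^2\Big(b-a+\frac1{L\eta_a}\Big)\phi(q).$$

**Proof.** We separate the noise that gossip removes quickly from the rest. Let $P$ be the orthogonal projection onto the eigenvectors of $W$ with $q\gamma_k\le1$. Then $\operatorname{tr}P\le2n\phi(q)$. Define
$$Y^a=0,\qquad Y^{t+1}=\big(Y^t-\eta_tE^t(I-P)\big)W_t .$$

For a fixed symmetric matrix $Q$ and $t\ge a$, Assumption 2 and Lemma 4 give $\mathbb E\|E^tQ\|^2\le\sigma_a^2\operatorname{tr}(Q^2)/n$. Noises at different times are uncorrelated. The rate condition gives
$$\lambda_k^{2N(s,t)}\le\exp\big(-\gamma_kN(s,t)\big)\le3\exp\big(-\gamma_kr(t-s)/K\big).$$
Summing this geometric series over $s<t$, we obtain, for $a\le t\le b$,
$$\mathbb E\|Y^t\|^2\le\frac{3\eta_a^2\sigma_a^2}n\sum_{k:\,q\gamma_k>1}\frac K{r\gamma_k}\le\frac{6\eta_a\sigma_a^2}L\,\phi(q).\tag{8}$$

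Let $\Delta^t=X^t-V^t-Y^t$ and $\Gamma^t=\nabla F(X^t)-\nabla F(V^t)$. Then $\Delta^a=0$ and
$$\Delta^{t+1}=\big(\Delta^t-\eta_t\Gamma^t-\eta_tE^tP\big)W_t .$$
Co-coercivity reads $L\langle\Gamma^t,\Delta^t+Y^t\rangle\ge\|\Gamma^t\|^2$. Together with $\eta_t\le1/L$, it gives
$$\|\Delta^t-\eta_t\Gamma^t\|^2\le\|\Delta^t\|^2-\frac{\eta_t}L\|\Gamma^t\|^2+2\eta_t\langle\Gamma^t,Y^t\rangle\le\|\Delta^t\|^2+\eta_tL\|Y^t\|^2 .$$
Since $E^t$ has conditional mean zero, (8) and the bound on $\operatorname{tr}P$ yield
$$\mathbb E\|\Delta^{t+1}\|^2\le\mathbb E\|\Delta^t\|^2+8\eta_a^2\sigma_a^2\phi(q).$$
Sum over $t$, and apply (8) once more to $X^b-V^b=\Delta^b+Y^b$. ∎

**Proof of Lemma 2.** For $j\le J$, apply Lemma 5 on $\mathcal T_j$. Here $a\ge T/2$, so (3) gives $\sigma_a^2\le11\sigma^2$. By (5), $q\ge r_j$ and $b-a+1/(L\eta_a)\lesssim2^jK$. Also $K\eta_a^2\le2/(L\mu T)$. These bounds give the claim.

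For $j=J+1$, write $r=r_{J+1}$. Cut the window at the times $s_i=\min\{(2^i-1)\beta,\ t_{J+1}\}$, and put $\beta_i=2^i\beta$. A nonempty piece $(s_i,s_{i+1}]$ has length at most $\beta_i$, and $s_i+\beta=\beta_i\le2T$. On this piece $q\ge r\beta_i/(2T)$, so $\phi(q)\le\min\{1,\ 2T\phi(r)/\beta_i\}$. By Lemma 5, the mean squared deviation $\nu_i^2$ from the noiseless run over the piece satisfies
$$\nu_i^2\lesssim\frac{\sigma_{s_i}^2\,\phi(q)}{\mu^2\beta_i}\lesssim\frac{\sigma^2T\phi(r)}{\mu^2\beta_i^2}+\frac{\beta^4D^2}{\beta_i^4}.$$

Let $D_i^2=\mathbb E\|X^{s_i}-X^*\|^2$. The constant sequence $X^*$ is a noiseless run, so Lemma 1(i) and the triangle inequality give
$$(s_{i+1}+\beta)^2D_{i+1}\le(s_i+\beta)^2D_i+4\beta_i^2\nu_i .$$
There are at most $\log_2(4T/\beta)\lesssim\sqrt{T/\beta}$ pieces, and their $\beta_i$ sum to at most $4T$. Summing over the pieces and using $t_{J+1}\ge T/2$,
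$$e_{J+1}^2\lesssim\frac{\sigma^2\phi(r)}{\mu^2T}+\frac{\beta^3D^2}{T^3}.$$
By (3), the second term is at most $\sigma^2/(\mu^2nT)$, which is at most the first term because $\phi\ge1/n$. Finally, $1/\mu\le2^{J+1}/L$. ∎

### 6.3 The hard instance

We use Harris's inequality in the following form (Esary et al., 1967): two square-integrable, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.

**Proof of Lemma 3.**

*Step 1: construction.* Put $h=L/3$, $\alpha_j=2^{-j/2}$ and $b_j=\max\{\mu,2^{-j}h\}$. By (5), $b_j\le\min\{h,\ 4L\,2^{-j}\}$. Define
$$F(u,y_0,z_0,\dots,y_J,z_J)=\frac\mu2u^2+\sum_{j=0}^Jf_j(y_j,z_j),\qquad f_j(y,z)=\frac h2y^2+\frac{b_j}2z^2+\frac h2(y-\alpha_jz)_+^2 .$$
Each $f_j$ is $b_j$-strongly convex, is $L$-smooth, and has minimum $0$ at the origin. Hence $f_j\ge b_jz^2/2$ and $\|\nabla f_j\|\ge b_j|z|$. This proves the two pointwise bounds of the lemma.

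Start from $x^0=(D,0,\dots,0)$. The coordinate $u$ will receive no noise, so at time $t$ every worker has $u=u_t:=D\prod_{s<t}(1-\mu\eta_s)$. These values are distinct. If a query point has $u=u_t$ with $t_{j+1}\le t<t_j$ and $j\le J$, the oracle subtracts a fresh variable $\omega\sim\mathcal N(0,\sigma^2)$ from the $y_j$-component of the gradient. At all other points it is exact. The oracle is the same for all workers and satisfies Assumption 2.

The blocks evolve separately. Fix $j\le J$ and drop it from $y,z,\alpha,b$. The block stays at zero up to time $t_{j+1}$. During its window, a local step is
$$\begin{aligned}y&\leftarrow(1-\eta_tL)\,y+\eta_th\,\big[2y-(y-\alpha z)_+\big]+\eta_t\omega,\\ z&\leftarrow(1-\eta_tb)\,z+\eta_th\alpha\,(y-\alpha z)_+ .\end{aligned}\tag{9}$$
After the window the same update holds with $\omega=0$. In particular, $z\ge0$ at all times.

*Step 2: comparison with a Gaussian process.* Define row vectors by $\tilde y^{t_{j+1}}=0$ and
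$$\tilde y^{t+1}=\big((1-\eta_tL)\tilde y^t+\eta_t\omega^t\big)W_t .$$
Both right-hand sides of (9), and the square bracket on its own, are nondecreasing in $y$ and in $z$. The matrices $W_t$ are nonnegative. By induction, $y_i^t$, $z_i^t$, $\tilde y_i^t$ and $y_i^t-\tilde y_i^t$ are nondecreasing Lipschitz functions of the variables $\omega$.

Since $\mathbb E\operatorname{sgn}\tilde y_i^t=0$, Harris's inequality gives $\mathbb E[(y_i^t-\tilde y_i^t)\operatorname{sgn}\tilde y_i^t]\ge0$. Hence
$$\mathbb E|y_i^t|\ge\mathbb E|\tilde y_i^t|=\sqrt{(2/\pi)\operatorname{Var}\tilde y_i^t}.$$
By (5), a product of at most $K$ factors $1-\eta_sL$ from this window is at least $1/2$. So for $t_{j+1}+K\le t<t_j$,
$$\operatorname{Var}\tilde y_i^t\ge\frac{\sigma^2}{4\mu^2T^2}\sum_{\ell=1}^K\big(W^{2N(t-\ell,t)}\big)_{ii}.\tag{10}$$
There are at least $|\mathcal T_j|/2$ such times $t$.

*Step 3: many times have few recent rounds.* Let $\varrho=\hat r_j/K$ be the density of rounds in the window. By (3) and (5), $\varrho\le R/(2K)\le1/8$. Call one of the times in (10) *bad* if $N(t-\ell,t)>4\varrho\ell$ for some $\ell\le K$, and *good* otherwise. If $\varrho=0$, all of them are good.

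Otherwise, take the latest bad time together with a witnessing interval $(t-\ell,t]$. Then take the latest bad time that is at most $t-\ell$, and continue. The chosen intervals are disjoint, lie in $\mathcal T_j$, and cover all bad times. Their total length is at most $|\mathcal I\cap\mathcal T_j|/(4\varrho)=|\mathcal T_j|/4$. So at least $|\mathcal T_j|/4$ times are good.

At a good time, Bernoulli's inequality gives
$$\lambda_k^{2N(t-\ell,t)}\ge1-4\gamma_k\varrho\ell\ge\frac12\qquad\text{for }1\le\ell\le\min\Big\{K,\frac1{8\gamma_k\varrho}\Big\}.$$
Because $8\gamma_k\varrho\le1$, there are at least $K/(16(1+\hat r_j\gamma_k))$ such integers $\ell$. Therefore
$$\sum_{\ell=1}^KW^{2N(t-\ell,t)}\succeq\frac K{32}\,M(\hat r_j).$$
Combining this with Step 2 and $K/(\mu T)\ge1/(16L)$, we obtain
$$U:=\sum_{t=t_{j+1}}^{t_j-1}\frac{\eta_t}n\sum_i\mathbb E|y_i^t|\ \gtrsim\ \frac{|\mathcal T_j|}{\mu T}\cdot\frac{\sigma\sqrt{K\psi(\hat r_j)}}{\mu T}\ \gtrsim\ \frac{2^j}L\sqrt{\frac{\sigma^2\psi(\hat r_j)}{L\mu T}}.\tag{11}$$

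*Step 4: the fluctuations of $y$ displace $z$.* Let $p_t=\frac1n\sum_i\mathbb E(y_i^t-\alpha z_i^t)_+$ and $\Pi=\sum_{t=t_{j+1}}^{t_j-1}\eta_tp_t$. Gossip preserves averages, so (9) gives
$$\mathbb E\bar y^{t+1}=(1-\eta_th)\,\mathbb E\bar y^t-\eta_thp_t,\qquad\mathbb E\bar z^{t+1}=(1-\eta_tb)\,\mathbb E\bar z^t+\eta_th\alpha p_t .$$
The first recursion shows that $\mathbb E\bar y^t\le0$. Summing it over the window then gives $\sum_t\eta_t\mathbb E\bar y^t\ge-\Pi$. The second recursion gives $\mathbb E\bar z^t\le h\alpha\Pi$ throughout the window.

Since $z\ge0$, we have $(y-\alpha z)_+\ge\frac12|y|+\frac12y-\alpha z$. The step sizes from time $t_{j+1}$ to the horizon sum to at most $2^j/L$. It follows that
$$\Pi\ge\frac U2-\frac\Pi2-h\alpha^2\,\frac{2^j}L\,\Pi=\frac U2-\frac56\Pi,$$
so $\Pi\ge U/4$.

Over the same period, $b\sum_t\eta_t\le4$ and each $b\eta_t\le1/2$, so $\prod_t(1-\eta_tb)\ge\exp(-8)$. As $p_t\ge0$ also after the window,
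$$\mathbb E\bar z^T\ge\exp(-8)\,h\alpha\Pi\gtrsim L\,2^{-j/2}\,U .$$
Squaring and using (11) proves the lemma. ∎

**Remark.** The oracle above depends on the query point so that each window can have its own block. The gradient bound of Corollary 1, and hence the polynomial separation, does not need this.

Take $F(u,y)=\frac\mu2u^2+\frac L4y^2+\frac L4y_+^2$ and $x^0=0$, with independent $\mathcal N(0,\sigma^2)$ noise in $y$ at every step. The function $Ly-\partial_yF$ is nondecreasing, so Steps 2 and 3 apply with $\tilde y$ started at time $0$, and they give (11) for $j=0$. Moreover,
$$\mathbb E\bar y^{t+1}=\big(1-\tfrac34L\eta_t\big)\,\mathbb E\bar y^t-\frac{L\eta_t}{4n}\sum_i\mathbb E|y_i^t| .$$
Thus $-\mathbb E\bar y^T\ge LU/16$. Since $|\partial_yF|\ge L|y|/2$, we conclude that $\mathbb E\|\nabla F(\bar x^T)\|^2\gtrsim\kappa\sigma^2\psi(\hat r_0)/T$.
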